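# Matching the Inverse Sensitivity Mechanism in Private Convex Optimization Is as Hard as Finding a Fixed Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse sensitivity mechanism adapts to an objective because its output solves the problem posed by a slightly altered dataset. We determine what this guarantee costs for arbitrary convex losses. With unlimited computation, an $\varepsilon$-differentially private algorithm can return a $\gamma$-minimizer of the empirical loss after moving the weight of $O(d^2\log(1/\gamma)/\varepsilon)$ records, and this is optimal. With polynomial computation, an $(\varepsilon,\delta)$-private algorithm must in general move $\Omega(1/\delta)$ records, and we attain this up to a factor $\mathrm{poly}(d,\log\frac1{\gamma\delta})$.

The gap already appears for a very weak task: return a $\gamma$-minimizer of *any* weighted average of $n$ smooth, strongly convex losses. For $\varepsilon=1$ and $\gamma=2^{-\Theta(d^2)}$, this is possible with $O(d^4)$ records. If $\delta\le 1/(8n)$, every private algorithm needs $2^{\Omega(d)}$ records or $2^d$ gradient queries. This bound is unconditional, and for explicitly given losses the task is PPAD-hard.

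## 1 Introduction

Given a dataset $\mathcal S=(s_1,\dots,s_n)$, a convex set $\mathcal X\subset\mathbb R^d$ and convex losses $f_i=F(\cdot;s_i)$, empirical risk minimization is the problem

$$\underset{x\in\mathcal X}{\text{minimize}}\quad f_{\mathcal S}(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

The worst-case cost of solving (1) under differential privacy (DP) is known [5, 17], but most objectives are easier than the worst one. The benchmark for exploiting this is the inverse sensitivity mechanism [2], which is not efficient. Asi, Levy and Duchi [4] showed that efficient algorithms match its rates on functions with $\kappa$-growth, without knowing $\kappa$. They asked about forms of adaptivity that do not depend on function classes chosen in advance.

The benchmark itself has such a property: *its output minimizes the empirical loss of a nearby dataset*. In the language of numerical analysis, it has small backward error. Rates under growth follow from this property, as does every other bound on how far a few records can move the minimizer. We ask whether an efficient private algorithm can guarantee small backward error for all convex losses.

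Known cases suggest that it can. For $d=1$, the weakest form of the task is the interior point problem [8]. For squared distances, it is the problem of finding a point in a convex hull, which has a polynomial-time private algorithm [24]. Without privacy, one run of the ellipsoid method suffices. Our main result is that the general problem is nevertheless intractable.

In Section 3 we give an $\varepsilon$-DP mechanism for arbitrary convex losses. It returns a $\gamma$-minimizer after moving the weight of $O(d^2\log(1/\gamma)/\varepsilon)$ records. The Lipschitz constant and the diameter enter only through the logarithm. The analysis uses a fixed-point theorem.

In Section 4 we give a polynomial-time $(0,\delta)$-DP algorithm with the same kind of guarantee. It moves $\mathrm{poly}(d,\log\frac1{\gamma\delta})/\delta$ records. This is informative only when $\delta\gg1/n$, a regime in which an algorithm may disclose records outright.

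In Section 5 we show that the first bound is optimal, and that efficient algorithms cannot avoid the factor $1/\delta$ in the second. Our main theorem, Theorem 4, says more. When $\delta\le1/(8n)$, an efficient private algorithm cannot even guarantee an *undominated* output: on some dataset, with probability above $1/2$, there is another point that all $n$ records strictly prefer. The proof constructs convex losses for which every near-minimizer of every weighted average spells out either one of the records or a solution to a given instance of Sperner's lemma.

### 1.1 Related work

Efficient versions of inverse sensitivity are known for particular estimation problems [23], for growth classes [4], and for M-estimators under regularity conditions [3, 7]. Inefficient mechanisms handle arbitrary black-box statistics [26, 1], including convex minimization with no Lipschitz bound [1]. Linder et al. [26] prove query lower bounds for arbitrary set functions. Our algorithms are allowed much more access: they see each loss separately and can minimize any weighted average in polynomial time.

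Private convex hull points are studied in [6, 25, 24]. Classical superpolynomial separations between efficient and inefficient private algorithms rest on cryptography [14, 9]. For convex optimization, Menart and Nikolov [28] prove polynomial oracle lower bounds. We know of no earlier published separation in private optimization that comes from the hardness of fixed points.

Our guarantee also appears outside privacy. Empirical likelihood confidence regions consist of minimizers of reweighted empirical losses [29]. Fault-tolerant optimization asks for a minimizer of some weighted average of the honest losses [32].

Several of our tools have earlier sources.

- The score in Section 3 is related to the shifted inverse mechanism [16] and to Tukey depth [25]. Its analysis adapts the existence argument for supermajority equilibria, a result of Greenberg [20].
- Section 4 draws on random sampling in the style of Clarkson [11], on the removal of random-length slices of data [12], and on private uses of the ellipsoid method [24].
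- Gao et al. [19] embedded planar Sperner instances so that points where three colors meet are hard to find. We use this idea, with a separate smooth construction.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $C,C_0,C_1$ for sufficiently large universal constants. A point $x$ is a *$\gamma$-minimizer* of $f$ if $f(x)\le\min_{\mathcal X}f+\gamma$. For $w\in\mathbb R_+^n$, let $f_w=\frac1n\sum_iw_if_i$.

**Assumptions.** The set $\mathcal X$ is compact and convex, has diameter at most $D$, and contains a ball of radius $r$. A record may be any convex $L$-Lipschitz loss on $\mathcal X$. We take $0<\gamma\le LD$ and put $\Lambda=\log(2LD/\gamma)$. An *oracle call* returns the value and a subgradient of one loss at one point, and the answer depends only on that loss and that point.

**Differential privacy.** An algorithm $\mathsf A$ is $(\varepsilon,\delta)$-DP [13] if
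$$\Pr(\mathsf A(\mathcal S)\in O)\le e^\varepsilon\Pr(\mathsf A(\mathcal S')\in O)+\delta$$
for all events $O$ and all datasets that differ in one record. When $\delta=0$ we write $\varepsilon$-DP. If replacing a record changes a score $q_{\mathcal S}(x)$ by at most one, then sampling from the density proportional to $e^{\varepsilon q_{\mathcal S}(x)/2}$ is $\varepsilon$-DP [27].

**Inverse sensitivity and backward error.** The inverse sensitivity of $x$ is the number of records that must be replaced to make $x$ optimal [2]. It depends on the sample space from which replacements come. An algorithm that receives only the losses must be correct even if the sample space contains nothing else. We therefore use the given losses as replacements, and we allow fractional weights.

**Definition 1.** The *backward error* of $x$ at accuracy $\gamma$ is
$$\mathrm{len}_\gamma(\mathcal S;x)=\inf\Big\{\tfrac12\|w-\mathbf 1\|_1:\ w\in\mathbb R^n_+,\ \textstyle\sum_iw_i=n,\ x\text{ is a $\gamma$-minimizer of }f_w\Big\}.$$
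We call $x$ *$\gamma$-undominated* if this is finite.

For integer $w$, the quantity $\frac12\|w-\mathbf 1\|_1$ is the Hamming distance. Fractional weights make the task easier, so they strengthen our lower bounds. The minimax theorem gives
$$\min_w\max_y\,[f_w(x)-f_w(y)]=\max_y\min_i\,[f_i(x)-f_i(y)].$$
Hence $\mathrm{len}_\gamma(\mathcal S;x)=\infty$ exactly when some $y$ has $f_i(y)<f_i(x)-\gamma$ for every $i$.

Backward error controls excess loss. If $\mathrm{len}_\gamma(\mathcal S;x)\le k$ and $x^\star$ minimizes $f_{\mathcal S}$, adding and subtracting $f_w$ gives
$$f_{\mathcal S}(x)-f_{\mathcal S}(x^\star)\le\gamma+\frac{2k}{n}\max_i|f_i(x)-f_i(x^\star)|.\tag{2}$$
Suppose that, in some unknown norm $\|\cdot\|_\star$, the losses are $L_\star$-Lipschitz and $f_{\mathcal S}(x)-f_{\mathcal S}(x^\star)\ge\frac\lambda\kappa\|x-x^\star\|_\star^\kappa$. For $\kappa>1$, inequality (2) and Young's inequality bound the excess loss by
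$$2\gamma+\lambda^{-\frac1{\kappa-1}}(4kL_\star/n)^{\frac\kappa{\kappa-1}}.$$
For $\kappa=1$ the bound is $2\gamma$ once $n\ge4kL_\star/\lambda$.

Our upper bounds produce unnormalized weights, which the next lemma handles.

**Lemma 1.** *If $w\ge0$, $\|w-\mathbf 1\|_1\le k\le n/2$, and $x$ is a $\gamma/2$-minimizer of $f_w$, then $\mathrm{len}_\gamma(\mathcal S;x)\le k$.*

*Proof.* Rescaling $w$ to have sum $n$ multiplies $f_w$ by at most $2$ and moves $w$ by at most $k$ in $\ell_1$. ∎

**Sperner's problem.** A *Sperner coloring of side $N$* assigns to each $q\in\mathbb Z_{\ge0}^3$ with $q_1+q_2+q_3=N$ a color $\mathrm{col}(q)\in\{1,2,3\}$ such that $q_{\mathrm{col}(q)}>0$. A *trichromatic triangle* consists of three differently colored points at pairwise $\ell_\infty$-distance one. One always exists. We use two facts about finding it.

- When the coloring is given by a circuit, the problem is PPAD-complete [30, 10].
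- When it is given by an oracle, bounded-error randomized algorithms need $\Omega(N^{c_0})$ queries, for a universal $c_0>0$ [18].

## 3 Small backward error for $\varepsilon$-DP

We first ignore computation. We cannot use $\mathrm{len}_\gamma$ as a score, because replacing one record can change it from $0$ to $\infty$. We use a more stable quantity.

Fix an integer $k<n$. For $z\in\mathbb R^n$ with sorted entries $z_{(1)}\le\dots\le z_{(n)}$ and for $0\le j\le k$, let
$$M_j(z)=\sum_{l=j+1}^{n-k+j}z_{(l)}.$$
This sum omits the $j$ smallest and the $k-j$ largest entries. Put $z(x,y)=(f_i(x)-f_i(y))_{i\le n}$ and define
$$\mathrm{depth}_{\mathcal S}(x)=\max\{0\le j\le k:\ M_j(z(x,y))\le n\gamma/2\ \text{ for all }y\in\mathcal X\},$$
with value $-1$ if there is no such $j$. The mechanism samples $\hat x\in\mathcal X$ with density proportional to
$$\exp\big(\varepsilon\,\mathrm{depth}_{\mathcal S}(x)/2\big).\tag{3}$$

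**Theorem 1.** *Let $\beta\in(0,1)$ and*
$$k=\Big\lceil\frac{2(d+1)\,(d\Lambda+\log(1/\beta))}{\varepsilon}\Big\rceil\le \frac n2.$$
*Mechanism (3) is $\varepsilon$-DP. On every dataset, $\mathrm{len}_\gamma(\mathcal S;\hat x)\le k$ with probability at least $1-\beta$.*

The proof is in Appendix A. Its main step shows that some point has depth at least $\lfloor k/(d+1)\rfloor$. The deep points need not form a convex set, so this step uses the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma, a form of Brouwer's theorem.

## 4 Efficient algorithms for large $\delta$

We now simulate the ellipsoid method with noisy gradients. Two difficulties arise.

First, a few records may have gradients too large to hide. We discard most of them and disclose a small random fraction, with weights that keep the objective unbiased. Earlier cuts remain valid because the sampling errors largely cancel.

Second, the total gradient may be smaller than the noise. In that case we use the disclosed records to add a kink at the best point $z$ found so far. Replacing $f_i$ by $f_i+|f_i-f_i(z)|$ preserves convexity, and amounts to letting the weight of $f_i$ range over $[0,2]$. The kink is steep enough to justify a cut.

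Write an ellipsoid as $E=\{x+Uu:\|u\|\le1\}$. For $v\ne0$, the part of $E$ with $\langle v,u\rangle\le\|v\|/(2d)$ lies in an explicit ellipsoid $\mathrm{Cut}(E,v)$ of volume at most $e^{-1/(8d+8)}\mathrm{vol}(E)$. This is the standard shallow cut [21, Ch. 3]. Set $\mathrm{Cut}(E,0)=\mathrm{Cut}(E,e_1)$.

Given $E$, $z$ and a convex function $g$, define
$$a_g(u)=g(x)-g(z)+\langle\nabla g(x),Uu\rangle\ \le\ g(x+Uu)-g(z).$$
We identify this affine function with its coefficient vector in $\mathbb R^{d+1}$, and abbreviate $a_{f_i}$ to $a_i$.

---

**Algorithm 1: Ellipsoid method with random disclosure**

**Input:** losses $f_1,\dots,f_n$, number of rounds $T$, block size $b$, privacy parameter $\delta$.

Append $2bT$ zero losses and let $H$ be the set of all indices. Fix $z\in\mathcal X$ independently of the data, and let $E$ be the ball of radius $D$ about $z$. Set $\Psi=0$, $p=\delta/3$ and $\sigma=T\sqrt{d+1}/p$. Repeat $T$ times:

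1. If the center $x$ is not in $\mathcal X$, find $v\ne0$ such that $\langle v,u\rangle\le0$ whenever $x+Uu\in\mathcal X$. Set $E\leftarrow\mathrm{Cut}(E,v)$ and end the round.
2. Sort $H$ by decreasing $\|a_i\|$, breaking ties by index. Draw a *pivot* $i^*$ uniformly from positions $b+1,\dots,2b$. Remove from $H$ the set $J$ of indices up to and including the pivot. Set $\tau=\|a_{i^*}\|$ and $\Delta=b\tau/(12d^2)$.
3. Independently for $i\in J$, set $\xi_i=1/p$ with probability $p$, and $\xi_i=0$ otherwise. Draw $\zeta$ uniformly from $[-\sigma,\sigma]^{d+1}$ and set
$$\hat a=a_\Psi+\sum_{i\in J}\xi_ia_i+\sum_{i\in H}a_i+\tau\zeta.$$
4. *(Move.)* If $\hat a(0)<-\Delta$, set $\Psi\leftarrow\Psi+\sum_{J}\xi_if_i$ and $z\leftarrow x$.
5. *(Cut.)* Otherwise, let $u^*$ maximize $\hat a(u)+\sum_J\xi_i|a_i(u)|$ over the $2d$ points $\pm e_l/(2d)$. Let $v$ be the gradient of the affine function $c=\hat a+\sum_J\xi_i\,\mathrm{sign}(a_i(u^*))\,a_i$. Set
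$$\Psi\leftarrow\Psi+\sum_{i\in J}\xi_i\big(f_i+|f_i-f_i(z)|\big),\qquad E\leftarrow\mathrm{Cut}(E,v).$$

**Return** $z$.

---

**Theorem 2.** *Let $\delta,\beta\in(0,1)$, and set*
$$T=\Big\lceil Cd^2\Big(\Lambda+\log\frac{D}{r\delta}\Big)\Big\rceil,\qquad b=\Big\lceil \frac{Cd^4T\log(T/\beta)}{\delta}\Big\rceil.$$
*Algorithm 1 is $(0,\delta)$-DP. If $n\ge20bT$, then with probability at least $1-\beta$,*
$$\mathrm{len}_\gamma(\mathcal S;z)\le10bT=\widetilde O(d^8\Lambda^2/\delta).$$
*It uses $O(nT)$ oracle calls, at most $T$ separation queries to $\mathcal X$, and $\mathrm{poly}(n,T)$ arithmetic operations.*

Here $\widetilde O$ hides logarithmic factors in $d,\Lambda,D/r,1/\delta$ and $1/\beta$. We have not optimized the power of $d$. The proof is in Appendix B.

## 5 Lower bounds

We show that Theorem 1 is optimal among all $\varepsilon$-DP algorithms, and then that the dependence on $\delta$ in Theorem 2 is optimal among efficient algorithms. The proofs are in Appendix C.

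### 5.1 Lower bounds for pure $\varepsilon$-DP

**Theorem 3.** *Let $d\ge2$, $\varepsilon\le1$ and $\gamma\le(4d)^{-4}n^{-2}$. Let $\mathcal X$ be the unit ball and $k$ an integer. Suppose an $\varepsilon$-DP algorithm achieves $\mathrm{len}_\gamma\le k$ with probability at least $1/2$ whenever each loss is either $0$ or $\|x-s\|^2$ with $\|s\|\le1$. Then*
$$k\ge\min\Big\{n-d,\ \frac{d^2\log(1/\gamma)}{48\,\varepsilon}\Big\}.$$

The proof is a packing argument [22]. Each of about $d/2$ vertices of a simplex must be supported by $\Omega(d\log(1/\gamma)/\varepsilon)$ records.

### 5.2 Lower bounds for efficient algorithms

Our main theorem asks only that the backward error be finite. The reweighting may ignore all records but one.

**Theorem 4.** *Let $\mathcal X=[0,1]^d$, $n\ge2$ and $\delta\le1/(8n)$. Let $\mathsf A$ be $(\varepsilon,\delta)$-DP. Suppose that $\mathsf A$ returns a $\gamma$-undominated point with probability at least $1/2$ on every dataset of $n$ losses that are $1$-Lipschitz, $1$-smooth and $\gamma$-strongly convex.*

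*(i) If $d\ge C(\log n+\varepsilon)$ and $\gamma\le2^{-Cd^2}$, then $\mathsf A$ makes at least $\gamma^{-1/(Cd)}\ge2^d$ oracle calls in the worst case.*

*(ii) Let the losses be given as polynomial-time programs for their values and gradients. Suppose such an $\mathsf A$ exists for all $d$ and $\gamma$, with $n=\mathrm{poly}(d,\log(1/\gamma))$, $\varepsilon\le\log n$ and polynomial running time. Then every problem in PPAD has a randomized polynomial-time algorithm.*

For example, take $\varepsilon=1$, $\delta=0$ and $\gamma=2^{-Cd^2}$. By Theorem 1, $O(d^4)$ records suffice. By Theorem 4, an algorithm making fewer than $2^d$ oracle calls needs $2^{\Omega(d)}$ records.

The theorem follows from a construction that does not involve privacy.

**Proposition 1.** *Let $h\ge1$, $N\ge2^h$, $9h\le d\le 9h+8$ and $\gamma_0=N^{-C_1h}$. For every Sperner coloring of side $N$, there are losses $F(\cdot;s)$ on $[0,1]^d$, indexed by $s\in\{0,1\}^h$, and a decoder $\mathrm{Dec}$ with the following properties.*

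*(a) Each loss is $1$-Lipschitz, $1$-smooth and $\gamma_0$-strongly convex.*

*(b) For every distribution $w$ on $\{0,1\}^h$ and every $\gamma_0$-minimizer $x$ of $\sum_sw(s)F(\cdot;s)$, the output $\mathrm{Dec}(x)$ is either a trichromatic triangle or a string $s$ with $w(s)>0$.*

*(c) Evaluating $F$, $\nabla F$ or $\mathrm{Dec}$ takes $2^{O(h)}$ queries to the coloring. At rational $x$, it takes time polynomial in $2^h$, $\log N$ and the bit length of $x$.*

The decoder sees $x$ and the coloring. It does not see $w$.

*Sketch of the proof.* The losses make a minimizer carry out a descent in the binary tree of strings, using nine coordinates per level. Block $j$ records the weights of the children of the nodes selected at level $j-1$, and this determines the selection at level $j$. Giving each level a much smaller coefficient than the previous one makes every loss convex.

The selection must vary continuously with $w$, so ties are unavoidable. Left unchecked, the number of tied nodes could double at every level and exceed what nine coordinates can record. We break ties with the Sperner coloring, so that three nodes survive only at a trichromatic triangle. If no triangle appears, the descent ends with at most two leaves, and both have positive weight. ∎

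Padding with zero losses gives the counterpart of Theorem 2.

**Corollary 1.** *Let $1\le k<n$ be an integer with $k+1\le1/(8\delta)$. Let $d\ge C(\log(k+1)+\varepsilon)$ and $n\gamma\le2^{-Cd^2}$. Suppose an $(\varepsilon,\delta)$-DP algorithm achieves $\mathrm{len}_\gamma\le k$ with probability at least $1/2$ for all convex $1$-Lipschitz losses on $[0,1]^d$. Then it makes at least $2^d$ oracle calls.*

The same construction rules out efficient tolerance of a single faulty record.

**Corollary 2.** *Given $n\ge d+2$ convex losses, some point is $\gamma$-undominated for every subfamily of $n-1$ of them. With $\gamma$ given in binary, finding such a point is PPAD-hard. This holds even if $n$ exceeds any prescribed polynomial in $d$ and $\log(1/\gamma)$.*

## Discussion

On growth classes, efficient algorithms match the inverse sensitivity mechanism [4]. For arbitrary convex losses, its defining guarantee remains statistically cheap but becomes as hard to achieve as a fixed point is to find.

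The lower bound has two limits. It concerns backward error, so it does not exclude efficient algorithms that obtain consequences such as (2) in another way. It also needs high accuracy, namely $\gamma=n^{-\Theta(\log n)}$ when $d=\Theta(\log n)$. Some such restriction is necessary, since noisy gradient descent has backward error zero when $\gamma$ is above roughly $LD\sqrt d/(n\varepsilon)$ [5]. Whether hardness holds at $\gamma=n^{-O(1)}$ is open. So is the optimal backward error under approximate privacy with unlimited computation.

## A Proofs for Section 3

We use Fan's form of the KKM lemma [15]. Let $(C_y)_{y\in\mathcal X}$ be closed subsets of $\mathcal X$ such that $\mathrm{conv}(Y)\subset\bigcup_{y\in Y}C_y$ for every finite $Y\subset\mathcal X$. Then the sets $C_y$ have a common point.

**Lemma 2.** *Let $k<n$ and $0\le j\le k/(d+1)$. Some $x_0\in\mathcal X$ satisfies $M_j(z(x_0,y))\le0$ for all $y\in\mathcal X$.*

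*Proof.* The sets $C_y=\{x:M_j(z(x,y))\le0\}$ are closed. Let $x\in\mathrm{conv}(Y)$. By Carathéodory's theorem, $x$ is a convex combination $\sum_{l=0}^d\lambda_ly_l$ of points of $Y$. Convexity of the losses gives $\sum_l\lambda_lz_i(x,y_l)\le0$ for every $i$.

Choose a set $I$ of $k$ indices that contains, for each $l$, the indices of the $j$ smallest entries of $z(x,y_l)$. The $n-k$ entries outside $I$ all have rank above $j$, so
$$M_j(z(x,y_l))\le\sum_{i\notin I}z_i(x,y_l).$$
Averaging over $l$ gives $\sum_l\lambda_lM_j(z(x,y_l))\le0$. Hence $x\in C_{y_l}$ for some $l$, and Fan's lemma applies. ∎

### A.1 Proof of Theorem 1

**Privacy.** If $z$ and $z'$ differ in one entry, then $z'_{(l)}\le z_{(l+1)}$ for $l<n$. Thus $M_{j-1}(z')\le M_j(z)$ for $1\le j\le k$. Replacing a record therefore changes the depth by at most one, and (3) is $\varepsilon$-DP.

**Utility.** Suppose $\mathrm{depth}_{\mathcal S}(x)\ge0$. Since $M_j$ is nondecreasing in $j$, we have $M_0(z(x,y))\le n\gamma/2$ for all $y$. Also,
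$$M_0(z)=\min\Big\{\langle w,z\rangle:\ w\in[0,1]^n,\ \textstyle\sum_iw_i=n-k\Big\}.$$
The function $\langle w,z(x,y)\rangle$ is linear in $w$ and concave in $y$. By the minimax theorem, one such $w$ works for all $y$, so $x$ is a $\gamma/2$-minimizer of $f_w$. Lemma 1 gives $\mathrm{len}_\gamma(\mathcal S;x)\le k$.

Let $j=\lfloor k/(d+1)\rfloor$, and take $x_0$ from Lemma 2. On the set $x_0+e^{-\Lambda}(\mathcal X-x_0)$, each loss is within $\gamma/2$ of its value at $x_0$. All points of this set have depth at least $j$, and its volume is $e^{-d\Lambda}\mathrm{vol}(\mathcal X)$. Since $j+1>k/(d+1)$,
$$\Pr(\mathrm{depth}_{\mathcal S}(\hat x)=-1)\le e^{d\Lambda-\varepsilon(j+1)/2}\le\beta.\qquad∎$$

## B Proofs for Section 4

The resource bounds in Theorem 2 follow from the description of the algorithm, with $\Psi$ stored as a list of its terms. The padding ensures that $H$ has at least $2b$ elements in every round.

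### B.1 Proof of Theorem 2: privacy

Let two datasets differ at index $i_0$. Run the algorithm on both, drawing all the $\xi_i$ in advance and using the same values in the two runs. With probability $1-p$ we have $\xi_{i_0}=0$. Condition on this event.

Suppose the two runs agree on $(E,z,\Psi,H\setminus\{i_0\})$ at the start of a round. Step 1 preserves agreement. In step 2, the sorted list of $H\setminus\{i_0\}$ is common to both runs. Each element in positions $b+1,\dots,2b-1$ of that list is the pivot with probability $1/b$ in either run. We can therefore couple the pivots so that, with probability at least $1-1/b$, they agree and differ from $i_0$. Then $\tau$ and $J\setminus\{i_0\}$ agree.

In each run, record $i_0$ contributes to $\hat a$ either nothing or a vector of norm at most $\tau$. Before noise is added, the two values of $\hat a$ thus differ by at most $2\tau\sqrt{d+1}$ in $\ell_1$. If $\tau=0$, they are equal. Otherwise we can couple the noise to make them equal, except with probability
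$$\frac{2\tau\sqrt{d+1}}{2\sigma\tau}=\frac pT.$$
Steps 4 and 5 use only the common state, $\hat a$, $\tau$, and records with $\xi_i\ne0$. So agreement persists.

The outputs differ with probability at most $p+T/b+p\le\delta$, which proves $(0,\delta)$-DP.

### B.2 Proof of Theorem 2: utility

Set $\omega_i=\xi_i$ if index $i$ is ever removed from $H$, and $\omega_i=1$ otherwise. Between rounds, define the convex function
$$\Phi=\Psi+\sum_{i\in H}\omega_if_i.$$
It depends on future randomness and is used only in the analysis. A move leaves $\Phi$ unchanged. Step 5 adds $\sum_J\xi_i|f_i-f_i(z)|$ to it.

In step 3, define the affine function that $\hat a$ estimates:
$$\bar a=a_\Psi+\sum_{i\in J}\xi_ia_i+\sum_{i\in H}\omega_ia_i.$$

**Lemma 3.** *With probability at least $1-\beta$, every round that reaches step 3 satisfies*
$$\frac b2\le\sum_{i\in J}\xi_i\le4b\qquad\text{and}\qquad\sup_{\|u\|\le1}|\hat a(u)-\bar a(u)|\le\Delta.$$

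*Proof.* Since $b\le|J|\le2b$, Chernoff's bound shows that the first claim fails in a given round with probability at most $2e^{-bp/8}$.

The second claim is immediate if $\tau=0$, so assume $\tau>0$. We have $\hat a-\bar a=\tau\zeta-Z$, where $Z=\sum_{i\in H}(\omega_i-1)a_i$. Condition on the history through step 2 of this round. This fixes the vectors $a_i$, and $\|a_i\|\le\tau$ for $i\in H$.

List the indices removed in later rounds in order of removal. Each $\xi_i$ is drawn after its index is selected. Hence $Z$ is a sum of at most $2bT$ martingale differences. Each has norm at most $B=\tau/p$, and their conditional second moments sum to at most $V=2bT\tau^2/p$. Bernstein's inequality for Hilbert-space martingales [31, Thm. 3.4] states that
$$\Pr(\|Z\|\ge t)\le2\exp\Big(-\frac{t^2}{2(V+Bt/3)}\Big).$$
For $t=b\tau/(50d^2)$, this is at most $2\exp(-bp/(20000\,d^4T))$.

The choice of $b$ also gives $\|\tau\zeta\|\le\tau T(d+1)/p\le t$. On the unit ball, an affine function is bounded by $\sqrt2$ times its coefficient norm, and $2\sqrt2\,t\le\Delta$. A union bound over the $T$ rounds completes the proof. ∎

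Assume from now on that the event in Lemma 3 holds.

**Lemma 4.** *After every round, $\mathcal L:=\{y\in\mathcal X:\Phi(y)<\Phi(z)\}$ is contained in $E$.*

*Proof.* This holds initially, and step 1 preserves it. In a move,
$$\Phi(x)-\Phi(z)=\bar a(0)\le\hat a(0)+\Delta<0,$$
so $\mathcal L$ shrinks.

Step 5 adds to $\Phi$ a nonnegative function that vanishes at $z$. So $\mathcal L$ again shrinks, and it remains in the old ellipsoid. We must show that it survives the cut.

For an affine function $a(u)=\alpha+\langle g,u\rangle$, the average of $|a|$ over the points $\pm e_l/(2d)$ is
$$\frac1d\sum_{l=1}^d\max\Big\{|\alpha|,\frac{|g_l|}{2d}\Big\}\ge\frac{\max\{|\alpha|,\|g\|\}}{2d^2}\ge\frac{\|a\|}{3d^2}.$$
The average of $\hat a$ over these points is $\hat a(0)\ge-\Delta$, and $\|a_i\|\ge\tau$ for $i\in J$. Therefore
$$c(u^*)\ge-\Delta+\frac b2\cdot\frac{\tau}{3d^2}=\Delta.$$

Let $y=x+Uu$ belong to the new $\mathcal L$. Since $t\mapsto t+|t|$ is nondecreasing, the new $\Phi$ satisfies
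$$0>\Phi(y)-\Phi(z)\ge\bar a(u)+\sum_{i\in J}\xi_i|a_i(u)|\ge c(u)-\Delta.$$
Thus $c(u)<c(u^*)$, which gives $\langle v,u\rangle<\langle v,u^*\rangle\le\|v\|/(2d)$. If $v\ne0$, then $y\in\mathrm{Cut}(E,v)$. If $v=0$, no such $y$ exists. ∎

After a move we have $z=x$, so the next round has $\bar a(0)=0$ and cannot be a move. At least $\lfloor T/2\rfloor$ rounds therefore cut the ellipsoid. With $\alpha=p\gamma/(4LD)$, the choice of $T$ makes the final volume of $E$ smaller than $\alpha^d\mathrm{vol}(\mathcal X)$.

Let $x^\star$ minimize the final $\Phi$. Some point $y$ of $x^\star+\alpha(\mathcal X-x^\star)$ lies outside $E$. The function $\Phi$ is $2nL/p$-Lipschitz, so Lemma 4 gives
$$\Phi(z)\le\Phi(y)\le\min\Phi+n\gamma/2.$$

It remains to extract weights. For any constant $t$,
$$\xi_i(f_i+|f_i-t|)=\max_{0\le w_i\le2\xi_i}\,[w_if_i-(w_i-\xi_i)t].$$
Hence $\Phi=\max_{w\in W}[nf_w-\ell(w)]$ for an affine function $\ell$ and a box $W\subset\mathbb R^n_+$. On $W$, we have $w_i=1$ for indices that were never removed, and $0\le w_i\le2\xi_i$ for the others. The padding losses contribute nothing.

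By the minimax theorem, some $w\in W$ has $n\min f_w-\ell(w)=\min\Phi$. Since $nf_w(z)-\ell(w)\le\Phi(z)$, the point $z$ is a $\gamma/2$-minimizer of $f_w$. Finally,
$$\|w-\mathbf 1\|_1\le\sum_{i\text{ removed}}(1+2\xi_i)\le10bT.$$
Lemma 1 completes the proof. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 3

Assume $k<n-d$. Put $m=\lfloor d/2\rfloor$ and $t=\lfloor k/m\rfloor+1$, so that $k+1\le mt\le n$. Draw $v_1,\dots,v_m$ independently and uniformly from the unit ball. Form a dataset with $t$ copies of each loss $\|x-v_l\|^2$, and fill it with zero losses.

If the output $\hat x$ has $\mathrm{len}_\gamma\le k$, the corresponding weights give total mass at least one to the nonzero losses. So $\hat x$ is within $\sqrt{n\gamma}$ of a convex combination of the $v_l$. Some coefficient in this combination is at least $1/m$. For that $l$, the following event holds:
$$A_l:\quad\mathrm{dist}\big(v_l,\ \mathrm{span}(\hat x,(v_{l'})_{l'\ne l})\big)\le\rho:=m\sqrt{n\gamma}.$$
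The assumption on $\gamma$ gives $2\rho\le\gamma^{1/4}/4$.

Now replace the $t$ copies of the $l$th loss by zero. The span, which has dimension at most $m$, becomes independent of $v_l$. The product of the unit balls of dimensions $m$ and $d-m$ lies in a ball of radius $\sqrt2$. So $A_l$ now has probability at most
$$2^{d/2}\rho^{d-m}\le(2\rho)^{d/2}\le2^{-d}\gamma^{d/8}.$$

Group privacy and a union bound give $\frac12\le m\,e^{\varepsilon t}2^{-d}\gamma^{d/8}$. Hence $t\ge\frac{d}{8\varepsilon}\log(1/\gamma)\ge2$, and
$$k\ge m(t-1)\ge\frac d3\cdot\frac t2\ge\frac{d^2\log(1/\gamma)}{48\varepsilon}.\qquad∎$$

### C.2 Proof of Proposition 1

We identify a string $u\in\{0,1\}^j$, $j\le h$, with the integer it represents. Put
$$\phi(u)=(1,t,\dots,t^8)\in[0,1]^9,\qquad t=u/2^h.$$
For a nonnegative vector $\nu$ indexed by $\{0,1\}^j$, let $\phi(\nu)=\sum_u\nu(u)\phi(u)$. Set $\tau_j=32^{-j}$ and $K=N^{C_0}$.

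The main ingredient is a smooth rule that reads these nine moments of a vector with at most four nonzero entries, and selects at most two of its heavy entries.

**Lemma 5 (Selection).** *For each $1\le j\le h$, there is a $C^2$ map $\pi_j:\mathbb R^9\to[0,1]^{\{0,1\}^j}$ with the following properties.*

*(a) Each coordinate of $\pi_j$ has gradient norm and Hessian operator norm at most $K/3$.*

*(b) The map $\pi_j$ and its derivative can be evaluated within the bounds of Proposition 1(c).*

*(c) Let $\nu\ge0$ have at most four nonzero entries and total mass at least $\tau_{j-1}$, and let $\|x-\phi(\nu)\|\le1/K$. Then at least one of the following holds:*

- *The points queried in evaluating $\pi_j(x)$ include a trichromatic triangle.*
- *The vector $\pi_j(x)$ is a probability vector supported on at most two strings, each with $\nu(u)\ge\tau_j$.*

*Proof.* Let $\chi$ be the $C^2$ step function that equals $0$ on $(-\infty,0]$, equals $10t^3-15t^4+6t^5$ on $[0,1]$, and equals $1$ on $[1,\infty)$. Define a smooth normalization by
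$$\mathcal N(y)=\frac{y}{\psi(\sum_uy_u)},\qquad\psi(t)=t+(1-t)_+^3\ge\tfrac12.$$
For $y\ge0$, the vector $\mathcal N(y)$ has the same support as $y$ and has entries in $[0,1]$. It is a probability vector if $\sum_uy_u\ge1$.

**Reading the heavy entries.** For a string $u$ and a set $R$ of at most three other strings, let
$$P_{u,R}(t)=\big(1-(t-u)^2\big)\prod_{v\in R}\frac{(t-v)^2}{(u-v)^2}.$$
This polynomial has degree at most eight. So there is a linear functional $\Gamma_{u,R}$ on $\mathbb R^9$, of norm $2^{O(h)}$, with $\Gamma_{u,R}(\phi(v))=P_{u,R}(v)$ for all strings $v$.

The polynomial equals $1$ at $u$, vanishes on $R$, and is nonpositive at every other integer. Therefore $\Gamma_{u,R}(\phi(\nu))\le\nu(u)$, with equality if $u\in\mathrm{supp}\,\nu$ and $R=\mathrm{supp}\,\nu\setminus\{u\}$.

Write $\tau=\tau_{j-1}$ and define
$$y_u(x)=\sum_R\chi\big(16\,\Gamma_{u,R}(x)/\tau-1\big).$$
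For large $C_0$, the hypothesis of (c) gives $|\Gamma_{u,R}(x)-\Gamma_{u,R}(\phi(\nu))|\le\tau/32$. So $y_u(x)>0$ implies $\nu(u)\ge\tau/32=\tau_j$. The heaviest string has $\nu(u)\ge\tau/4$, and hence $y_u(x)\ge1$. Thus $\mathcal N(y(x))$ is a probability vector on at most four strings, each with $\nu(u)\ge\tau_j$.

**Removing one candidate.** For $m\in\{3,4\}$, let $G_m$ be the set of nonnegative integer vectors $q$, indexed by $\{0,1\}^j$, that have sum $N+m$ and at most $m$ nonzero entries. Give each $q\in G_m$ a label as follows.

- If $|\mathrm{supp}\,q|<m$, the label is the first index at which $q$ is largest.
- If $m=4$, $\mathrm{supp}\,q=\{u_1<\dots<u_4\}$ and $q(u_4)\ge2$, the label is $u_4$.
- In all other cases, write $\mathrm{supp}\,q=\{u_1<\dots<u_m\}$. The vector $\bar q=(q(u_1)-1,\,q(u_2)-1,\,q(u_3)-1)$ is nonnegative and sums to $N$. The label is $u_{\mathrm{col}(\bar q)}$.

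In every case,
$$q(\mathrm{label}(q))\ge2.\tag{4}$$

The function $\varrho(t)=\chi(4-4t)\chi(4+4t)$ equals $1$ for $|t|\le3/4$ and vanishes for $|t|\ge1$. Define
$$\Theta_m(\mu)_u=\sum_{q\in G_m:\ \mathrm{label}(q)=u}\ \prod_v\varrho\big((N+m)\mu_v-q(v)\big).$$
Call $q$ *active* if $\|(N+m)\mu-q\|_\infty<1$. Only active points contribute to $\Theta_m$ or its derivative, and the evaluation computes the labels of all of them.

Let $\mu$ be a probability vector with at most $m$ nonzero entries. We check three facts.

1. *The entries of $\Theta_m(\mu)$ sum to at least one.* The fractional parts of $(N+m)\mu$ sum to an integer $l\le3$. Round up the $l$ entries with the largest fractional parts, and round down the rest. Since at most four fractional parts are nonzero, those rounded up are at least $1/4$, and those rounded down are at most $l/(l+1)\le3/4$. The result is a point of $G_m$ whose term equals one.

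2. *The support of $\Theta_m(\mu)$ lies in that of $\mu$.* An active $q$ vanishes wherever $\mu$ does, and its label lies in its support.

3. *If $\Theta_m(\mu)$ has $m$ nonzero entries, the queried points include a trichromatic triangle.* In this case, write $\mathrm{supp}\,\mu=\{u_1<\dots<u_m\}$, and choose active points $q^1,\dots,q^m$ with labels $u_1,\dots,u_m$. They are integer vectors at pairwise $\ell_\infty$-distance less than two, hence at most one. By (4), each of them is positive at all of $u_1,\dots,u_m$. So $q^1,q^2,q^3$ are labeled by the third rule, and $\bar q^1,\bar q^2,\bar q^3$ form a trichromatic triangle.

**The selection map.** Set
$$\pi_j=\mathcal N\circ\Theta_3\circ\mathcal N\circ\Theta_4\circ\mathcal N\circ y.$$
Property (c) follows from the three facts, applied first with $m=4$ and then with $m=3$.

For (a), recall that $2^h\le N$. Each coordinate of $y$, $\Theta_3$ or $\Theta_4$ is a sum of $N^{O(1)}$ terms. Each term is a product of at most $N$ factors in $[0,1]$, whose first two derivatives are bounded by $N^{O(1)}$. The first two partial derivatives of $\mathcal N$ are bounded by a constant on the nonnegative orthant. The chain rule gives (a) for large $C_0$.

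For (b), there are $2^{O(h)}$ pairs $(u,R)$ and $2^{O(h)}$ possible supports in $G_m$. For any input $\mu$, each support carries at most $16$ active points, found by rounding. All six maps are piecewise rational of degree $2^{O(h)}$, so exact evaluation has the stated cost. ∎

**The losses.** Write $x=(x_1,\dots,x_h,x')$, where each $x_j\in[0,1]^9$ and $x'$ holds the at most eight remaining coordinates. Let $s_{\le j}$ be the prefix of $s$ of length $j$, and let $\pi_0$ be the constant point mass on the empty string. With $\eta=1/(16K^2)$, define
$$g_j(x_{j-1};s)=\pi_{j-1}(x_{j-1})[s_{\le j-1}]\cdot\phi(s_{\le j})\in[0,1]^9,$$
$$F(x;s)=\sum_{j=1}^h\eta^j\,\|x_j-g_j(x_{j-1};s)\|^2+\eta\|x'\|^2.$$
Choose $C_1$ so that $\gamma_0\le\eta^{h+1}$.

**Proof of (a).** Since $\|\phi\|\le3$, the first and second derivatives of $g_j$ have norm at most $K$. Also $\|x_j-g_j\|\le3$. The second derivative of $\|x_j-g_j\|^2$ in a direction $v$ is
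$$2\|v_j-Dg_j[v_{j-1}]\|^2-2\big\langle x_j-g_j,\ D^2g_j[v_{j-1},v_{j-1}]\big\rangle,$$
where $v_0=0$. This lies between $\|v_j\|^2-8K^2\|v_{j-1}\|^2$ and $4\|v_j\|^2+10K^2\|v_{j-1}\|^2$. Multiplying by $\eta^j$ and summing gives
$$\tfrac12\eta^hI\preceq\nabla^2F(x;s)\preceq I.$$
The gradient has norm at most $7\eta^j$ in block $j$ and at most $6\eta$ in the block $x'$. Its total norm is therefore at most one.

**Proof of (b).** The decoder evaluates $\pi_1(x_1),\dots,\pi_h(x_h)$. If the queried points include a trichromatic triangle, it returns one. Otherwise it returns the first string at which $\pi_h(x_h)$ is largest.

Let $x$ be a $\gamma_0$-minimizer of $\sum_sw(s)F(\cdot;s)$, and put
$$\bar g_j=\sum_sw(s)\,g_j(x_{j-1};s)\in[0,1]^9.$$
Replace the single block $x_j$ by $\bar g_j$. The $j$th term of the objective decreases by exactly $\eta^j\|x_j-\bar g_j\|^2$. Term $j+1$, if present, increases by at most $9\eta^{j+1}$. No other term changes. Hence
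$$\|x_j-\bar g_j\|^2\le9\eta+\gamma_0\eta^{-j}\le10\eta\le K^{-2}.\tag{5}$$

For $u\in\{0,1\}^j$, let $w(u)$ be the total weight of the strings with prefix $u$, and let $u^-$ be $u$ without its last bit. Then $\bar g_j=\phi(\nu_j)$, where
$$\nu_j(u)=\pi_{j-1}(x_{j-1})[u^-]\cdot w(u)\le w(u).$$

Suppose that the decoder finds no triangle. We show by induction that $\pi_j(x_j)$ is a probability vector on at most two strings, each with $w(u)\ge\tau_j$. This holds for $j=0$. If it holds for $j-1$, then $\nu_j$ has at most four nonzero entries, and its total mass is
$$\sum_{v\in\{0,1\}^{j-1}}\pi_{j-1}(x_{j-1})[v]\,w(v)\ge\tau_{j-1}.$$
By (5) and Lemma 5(c), it holds for $j$. At $j=h$, the decoder therefore returns a string of positive weight.

Part (c) follows from Lemma 5(b). ∎

### C.3 Proof of Theorem 4

Both parts use one reduction. Suppose that $2^h\ge8ne^\varepsilon$, $N\ge2^h$ and $\gamma\le N^{-C_1h}$. Given a Sperner coloring of side $N$, draw $s_1,\dots,s_n$ independently and uniformly from $\{0,1\}^h$. Run $\mathsf A$ on the losses $F(\cdot;s_i)$, and decode its output $\hat x$.

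If record $i$ is replaced by $F(\cdot;0^h)$, the decoded output becomes independent of $s_i$. It then equals $s_i$ with probability at most $2^{-h}$. Apply the privacy guarantee for each fixed $(s_1,\dots,s_n)$, average, and take a union bound over $i$:
$$\Pr\big(\mathrm{Dec}(\hat x)\in\{s_1,\dots,s_n\}\big)\le n(e^\varepsilon2^{-h}+\delta)\le\tfrac14.$$

With probability at least $1/2$, the point $\hat x$ is $\gamma$-undominated. In that case, Proposition 1(b) shows that $\mathrm{Dec}(\hat x)$ is one of the $s_i$ or a trichromatic triangle. So the reduction finds a triangle with probability at least $1/4$. Triangles can be verified, and four repetitions raise the success probability above $2/3$.

**Part (i).** Take $h=\lfloor d/9\rfloor$ and $N=\lfloor\gamma^{-1/(C_1h)}\rfloor$. For large $C$, the conditions of the reduction hold. If $\mathsf A$ makes at most $Q$ oracle calls, the reduction makes $(Q+1)2^{O(h)}$ queries to the coloring. Therefore
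$$Q+1\ge N^{c_0}2^{-O(h)}.$$
Since $\log_2(1/\gamma)\ge Cd^2$, the ratio $(\log N)/h$ can be made as large as we wish by increasing $C$. For large $C$ we obtain $Q\ge N^{c_0/2}\ge\gamma^{-1/(Cd)}$.

**Part (ii).** Given a Sperner circuit, let $B=\lceil\log_2N\rceil$. Set $h=\lceil A\log_2B\rceil$, $d=9h$ and $\gamma=N^{-C_1h}$, for a constant $A$ to be chosen. Then $n\le(hB)^{a}$, for a constant $a$ that depends on the assumed sample bound but not on $A$.

Take $A=2a+1$. For all large $B$, we have $8ne^\varepsilon\le8n^2\le2^h\le N$. Instances with bounded $B$ can be solved by exhaustive search. Since $2^h=B^{O(1)}$, Proposition 1(c) shows that the reduction runs in polynomial time. It thus solves a PPAD-complete problem in randomized polynomial time. ∎

### C.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Given $k+1$ losses, append $n-k-1$ zero losses and run the algorithm. Weights with sum $n$ and $\frac12\|w-\mathbf 1\|_1\le k$ give total mass at least one to the original losses. So an output with $\mathrm{len}_\gamma\le k$ is $n\gamma$-undominated for those losses. Apply Theorem 4(i) with sample size $k+1$ and accuracy $n\gamma$. ∎

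**Corollary 2.** For existence, apply Lemma 2 with $k=n-1$ and $j=1$, so that $M_1(z)=z_{(2)}$. For every $y$, at least two records then satisfy $f_i(x_0)\le f_i(y)$. Every subfamily of size $n-1$ contains one of them, so $x_0$ is undominated for it.

For hardness, take all $n=2^h$ losses of Proposition 1, with $d=9h$ and $\gamma=\gamma_0$. Choose $h$ as in the proof of Theorem 4(ii), so that $n$ exceeds both $d+2$ and the prescribed polynomial. Let $x$ be $\gamma$-undominated for every subfamily of size $n-1$. If $\mathrm{Dec}(x)$ were a string $s$, then Proposition 1(b) would fail for the subfamily that omits $s$. Hence $\mathrm{Dec}(x)$ is a trichromatic triangle. ∎
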